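# Bounds on the Convex Envelope of McMillan Degree with Application to Minimum Order System Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low order models are often sought by minimizing $\nu(H)$, the sum of the Hankel singular values of a transfer matrix $H$, instead of its McMillan degree. The usual justification is that the nuclear norm is the convex envelope of the rank on the spectral norm ball. That theorem concerns unstructured matrices, and it leaves open whether the degree of a system with bounded gain has a much better convex underestimator.

We show that it does not, except near the boundary of the gain constraint. For stable rational $H$ with $\|H\|_\infty<1$, the closed convex envelope of the degree on the $\mathcal H_\infty$ unit ball lies between $\nu(H)$ and a constant times $\nu(H)/(1-\|H\|_\infty)$. The constant is large, but it does not depend on the order, the poles, or the numbers of inputs and outputs. The proof shows that every stable rational $H$ is a limit of averages of systems of order at most $r$, each within $\mathcal H_\infty$ distance $O(\nu(H)/r)$ of $H$.

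We apply the result to minimum order system approximation, and obtain a degree bound in Fisher's theorem on convex combinations of Blaschke products. Examples show that the envelope differs from $\nu$, and that their ratio can be unbounded near the boundary. The exact rate of this growth is left open.

## 1 Introduction

Many questions in model reduction and identification have the form

$$
\begin{array}{ll}\text{minimize}&\deg(H)\\ \text{subject to}&H\in\mathcal C,\end{array}\tag{1}
$$

where $\deg$ is the McMillan degree and $\mathcal C$ is a convex set of acceptable models. We take $H$ in the space $\mathcal R$ of proper $m\times n$ rational matrices with complex coefficients and poles in $\Re s<0$. The gain of $H$ is $\|H\|_\infty=\sup_\omega\|H(j\omega)\|$. For matrices and operators, $\|\cdot\|$ is the largest singular value and $\|\cdot\|_*$ is the sum of the singular values.

Let $h$ be the impulse response of $H-H(\infty)$. The Hankel operator $\Gamma_H$ is the integral operator on $L^2(0,\infty)$ with kernel $h(t+\tau)$. It satisfies $\mathbf{Rank}\,\Gamma_H=\deg(H)$ and $\|\Gamma_H\|\le\|H\|_\infty$. A common substitute for (1) is therefore

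$$
\begin{array}{ll}\text{minimize}&\nu(H)=\|\Gamma_H\|_*\\ \text{subject to}&H\in\mathcal C;\end{array}\tag{2}
$$

see, e.g., [LV09, SBTR12, FPST13].

Fazel, Hindi and Boyd [FHB01] proved that $\|X\|_*$ is the convex envelope of $\mathbf{Rank}\,X$ on $\{X\mid\|X\|\le1\}$. They then used the nuclear norm to reduce McMillan degree under frequency response constraints. We ask the question that connects these two parts of their paper: *what is the convex envelope of the McMillan degree on the systems with gain at most one?*

Their theorem gives only the lower bound $\nu$. An upper bound requires writing a system as an average of low order systems with gain at most one. The singular value decomposition does not do this, since its terms are in general not Hankel operators. Later envelope formulas [ACO17, GRG18] are also for unstructured matrices.

Three lines of earlier work come close.

The first is the atomic decomposition of trace class Hankel operators, due to Peller, Coifman and Rochberg, and Bonsall and Walsh [Pel03, CR80, BW86], and used for identification in [SBTR12]. It writes $H-H(\infty)$ as an average of first order systems whose gain is a constant times $\nu(H)$. This bounds the envelope when $\nu(H)$ is small. But the lower bound $\deg(H)\ge\nu(H)$ is informative only when $\nu(H)>1$, and then these systems lie outside the ball.

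The second is rational approximation. Glover [Glo84] bounds the $\mathcal H_\infty$ error at order $r$ by the sum of the neglected Hankel singular values. For scalar systems, a theorem of Pekarskii [Pek88] gives error $O(\nu(H)/r)$. These results supply one approximant, while an envelope bound must also express the error as an average. Expanding the error in approximants of orders $2^k$ costs a multiple of $\nu(H)$ for each $k$, so it gives no bound in terms of $\nu(H)$ alone.

The third is Fisher's theorem [Fis68, MR17] that convex combinations of finite Blaschke products are dense in the unit ball of the disc algebra. It places no bound on their degrees.

We prove that $\nu$ is the envelope up to an absolute constant on the systems with gain at most $1/2$, and up to a constant times $1/(1-\|H\|_\infty)$ on the whole open ball. To our knowledge this is new even for scalar systems.

The envelope bound is stated in §2. In §3 we give the result behind it, an unbiased form of order reduction. Applications and examples are in §4, and the main proofs are in the appendices.

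## 2 Convex envelope of McMillan degree

Let $\mathcal B=\{H\in\mathcal R\mid\|H\|_\infty\le1\}$. Limits and closures are taken in $\mathcal R$ with the norm $\|\cdot\|_\infty$. We define $\phi_{\rm env}$ as the largest convex, lower semicontinuous function on $\mathcal B$ with $\phi_{\rm env}\le\deg$. Throughout, $c$ is an absolute constant. Our proof gives $c=5\cdot10^9$, which we have not tried to optimize.

**Theorem 1** *For all $m,n$ and all $H\in\mathcal R$ with $\|H\|_\infty<1$,*

$$
\nu(H)\le\phi_{\rm env}(H)\le\frac{2c\,\nu(H)}{1-\|H\|_\infty}.\tag{3}
$$

In particular, $\nu\le\phi_{\rm env}\le4c\,\nu$ on the systems with gain at most $1/2$. Unlike in the matrix case, the left inequality can be strict arbitrarily close to $H=0$, and the ratio $\phi_{\rm env}/\nu$ can be unbounded on $\mathcal B$ (see §4.4).

There is also a version for convex hulls, which needs no margin from the boundary. For an integer $r\ge1$, let

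$$
\mathcal K_r=\{H\in\mathcal B\mid\deg(H)\le r\},\qquad \mathcal N_r=\{H\in\mathcal B\mid\nu(H)\le r\}.
$$

Then

$$
\overline{\mathbf{conv}}\,\mathcal K_r\subseteq\mathcal N_r\subseteq(1+c)\,\overline{\mathbf{conv}}\,\mathcal K_r.\tag{4}
$$

Thus, when a continuous seminorm is maximized over the systems of order at most $r$ and gain at most one, relaxing the order constraint to $\nu(H)\le r$ changes the optimal value by a factor of at most $1+c$.

Theorem 1 and (4) are proved in appendix A.

## 3 Unbiased order reduction via random signs

All random variables below take finitely many values, so an expectation $\mathbf E$ is a finite convex combination.

**Theorem 2** *Let $H\in\mathcal R$, let $r\ge1$ be an integer, and let $\eta>0$. There is a random system $G\in\mathcal R$ with $\|\mathbf EG-H\|_\infty\le\eta$, every value of which satisfies*

$$
\deg(G)\le r,\qquad\|G-H\|_\infty\le\frac{c\,\nu(H)}{r}.\tag{5}
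$$

The bounds (5) do not depend on $\eta$. The rate $1/r$ cannot be improved: a scalar all-pass $H$ of degree $2r$ has $2r$ Hankel singular values equal to one, so every $G$ of degree at most $r$ has error at least $1=\nu(H)/(2r)$.

If $H$ has real coefficients, we can average $G(s)$ with $\overline{G(\bar s)}$. This gives real systems of degree at most $2r$ with the same error bounds. Hence theorem 1 also holds within the class of real systems, with twice the constant.

The proof of theorem 2 rests on two lemmas. An *atom of order $k$*, for $k=1,2$, is a system

$$
a(s)=\left(\frac{\alpha}{s+\lambda}\right)^kuv^*,\qquad\lambda=\alpha+j\beta,\quad\alpha>0,\quad\|u\|=\|v\|=1.
$$

It has degree $k$ and gain one. The first lemma is a matrix form of the decomposition in [BW86].

**Lemma 1** *Let $H\in\mathcal R$ and $k\in\{1,2\}$. Then $H-H(\infty)$ can be approximated arbitrarily well, in the norm $\|\cdot\|_\infty+\nu(\cdot)$, by $6\nu(H)$ times a convex combination of atoms of order $k$. In particular, $\|H-H(\infty)\|_\infty\le6\nu(H)$.*

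The second lemma is the main new step. A sum of atoms with random signs can be made bounded, independently of the number of atoms, by removing a part whose nuclear norm per atom is small.

**Lemma 2** *Let $a_1,\ldots,a_N$ be atoms of order two, let $0<\theta\le1/2$, and let $\epsilon_1,\ldots,\epsilon_N$ be independent uniform signs. There are $V,W\in\mathcal R$, depending on the signs, such that*

$$
\sum_{i=1}^N\epsilon_ia_i=V+W,\qquad\|V\|_\infty\le7/\theta\ \text{ always},\qquad\mathbf E\,\nu(W)\le8N\sqrt\theta.
$$

To prove lemma 2 we add the atoms one at a time, beginning with the poles farthest from the imaginary axis. Before each addition we damp the running sum by a fraction $\theta$, near the frequency and in the directions of the new atom. The damped sum is always $O(1/\theta)$, and in any fixed direction it is typically $O(1/\sqrt\theta)$. Each step therefore discards only $O(\sqrt\theta)$ on average.

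To prove theorem 2 we use lemma 2 to halve the number of atoms repeatedly, keeping one of the two halves at random. The discarded parts together have nuclear norm at most $\nu(H)/4$, and are treated by induction.

Repeated halving is a standard device in discrepancy theory [LSV86]. Ordering by distance to the axis, combined with damping factors, is familiar from Jones's solution of the $\bar\partial$ problem [Jon83]. The use of a drift toward zero resembles the self-balancing walk of [ALS21]. The proofs are in appendices B, C and D.

## 4 Minimum order system approximation

### 4.1 Lower bounds from convex relaxation

Suppose $\mathcal C$ is nonempty and $\|H\|_\infty\le M$ on $\mathcal C$. For example, $\mathcal C$ may be defined by this gain bound together with tolerances on measured frequency responses. Let $p_{\deg}$ and $p_*$ be the optimal values of (1) and (2). Then $p_{\deg}\ge p_*/M$.

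Now let $\psi$ be any convex, lower semicontinuous function with $\psi\le\deg$ on the ball of radius $M'>M$. Then $\psi(H)\le\phi_{\rm env}(H/M')$, and theorem 1 gives

$$
\inf_{H\in\mathcal C}\psi(H)\le\frac{2c\,p_*}{M'-M}.
$$

So no such underestimator on the ball of radius $2M$ improves the bound $p_*/M$ by more than the factor $2c$. This does not restrict underestimators that are tailored to the particular set $\mathcal C$.

### 4.2 Fixed poles

The formulation in [FHB01] fixes the poles, writes

$$
H(s)=R_0+\sum_{i=1}^N\frac{R_i}{s-p_i},
$$

and minimizes $\sum_i\|R_i\|_*$. Theorem 1 shows how to weight this objective. Assume the $p_i$ are distinct, with $\alpha_i=-\Re p_i>0$, and set

$$
w(H)=\sum_{i=1}^N\frac{\|R_i\|_*}{2\alpha_i}.
$$

Let $\mu$ be the smallest eigenvalue of the Gram matrix of the unit vectors $e_i(t)=\sqrt{2\alpha_i}\,e^{p_it}$ in $L^2(0,\infty)$. It measures the separation of the poles.

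Since $h(t+\tau)=\sum_ie_i(t)(R_i/2\alpha_i)e_i(\tau)$, the triangle inequality gives $\nu(H)\le w(H)$. The same formula factors $\Gamma_H$ as $\Phi\,\mathbf{diag}(R_i/2\alpha_i)\Psi^*$, where $\Phi$ and $\Psi$ have left inverses of norm $\mu^{-1/2}$. Hence $\nu(H)\ge\mu\,w(H)$, and

$$
\mu\,w(H)\le\phi_{\rm env}(H)\le4c\,w(H)\qquad\text{for }\|H\|_\infty\le1/2.
$$

For well separated poles, the weighted residue objective is thus comparable to the envelope of the degree taken over systems with arbitrary poles.

### 4.3 Averages of all-pass systems

In the rest of this section we use the variable $z=(1-s)/(1+s)$. A system $G\in\mathcal R$ is then analytic on $|z|\le1$. If $G=\sum_{i\ge0}G_iz^i$, then $\Gamma_G$ has the same singular values as the block Hankel matrix $(G_{i+l-1})_{i,l\ge1}$.

**Corollary 1** *Let $m=n=1$ and $H\in\mathcal R$, with $\|H\|_\infty<1$. Let $r(H)$ be the least $r$ for which $H$ lies in the closed convex hull of the Blaschke products of degree at most $r$. Then*

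$$
\nu(H)\le r(H)\le1+\frac{c\,\nu(H)}{1-\|H\|_\infty}.
$$

**Proof:** The lower bound follows from $\nu\le\phi_{\rm env}$. For the upper bound, apply theorem 2 with the least integer $r>c\,\nu(H)/(1-\|H\|_\infty)$. Every value of $G$ has gain less than one, and the following classical construction writes it as an average of Blaschke products.

Let $G=f/g$, where $f,g$ are polynomials of degree at most $r$ and $g$ has no zeros in $|z|\le1$. Put $f^\#(z)=z^r\overline{f(1/\bar z)}$, and define $g^\#$ in the same way. By the maximum principle, $|f^\#/g|<1$ on the closed disc. For $|\zeta|=1$ the function

$$
\frac{f+\zeta g^\#}{g+\zeta f^\#}
$$

is analytic on the closed disc and unimodular on the circle. It is therefore a Blaschke product of degree at most $r$. Its mean over $\zeta$ is its value at $\zeta=0$, which is $G$. □

### 4.4 Examples

*The envelope is not $\nu$, even near zero.* For scalar $G\in\mathcal B$, define the convex function

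$$
\psi(G)=\frac{2}{\sqrt{37}}\,|G_1+6G_2|.
$$

It vanishes on constants, and $\psi\le2$ by the Cauchy–Schwarz inequality. If $\deg(G)=1$, then $G_i=ba^{i-1}$ for $i\ge1$, with $|b|/(1-|a|^2)=\|\Gamma_G\|\le1$. In this case

$$
|G_1+6G_2|\le\max_{0\le x\le1}(1-x^2)(1+6x)<3.01<\sqrt{37}/2.
$$

Hence $\psi\le\deg$ on $\mathcal B$. For $H=t(2z+3z^2)$ with $0<t\le1/5$ we have $\nu(H)=\sqrt{40}\,t$, and

$$
\phi_{\rm env}(H)\ge\psi(H)=\sqrt{40/37}\;\nu(H).
$$

*The ratio can be unbounded near the boundary.* Let $m=2$, $n=1$ and $k\ge1$. For $G\in\mathcal B$, let $g_i$ be the second entry of $G_i$, and let $T=(g_{i+l-1})_{i,l\le k}$. This matrix has rank at most $\deg(G)$, and its antidiagonal entries equal $g_k$. Since $\sum_i\|G_i\|^2\le1$,

$$
k|g_k|\le\|T\|_*\le\sqrt{\deg(G)}\,\|T\|_F\le\sqrt{\deg(G)\,k\,(1-\|G_0\|^2)}.
$$

For $0<b<1/\sqrt2$, the arithmetic-geometric mean inequality now gives

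$$
\deg(G)\ge k\left(\frac{|g_k|}{b}-\frac{1-\|G_0\|^2}{4b^2}\right).
$$

The right side is convex and continuous in $G$. At $H=(\sqrt{1-2b^2},\ bz^k)^T$ it equals $k/2$, while $\nu(H)=kb$ and $\|H\|_\infty^2=1-b^2$. Therefore

$$
\phi_{\rm env}(H)\ge\frac{\nu(H)}{2\sqrt{1-\|H\|_\infty^2}}.
$$

The best exponent of $1-\|H\|_\infty$ in the denominator of (3) thus lies between $1/2$ and $1$. We have not determined it.

## A Proof of theorem 1

We deduce the theorem from theorem 2.

**Part 1.** *Lower bound:* The sum of the $k$ largest Hankel singular values is convex and continuous. Its supremum over $k$ is $\nu$, which is therefore convex and lower semicontinuous. On $\mathcal B$ we have $\nu(H)\le\|\Gamma_H\|\deg(H)\le\deg(H)$. This proves $\nu\le\phi_{\rm env}$, and also the first inclusion in (4).

**Part 2.** *Upper bound:* Let $\delta=1-\|H\|_\infty$ and $t=c\,\nu(H)/\delta$. We must show that $\phi_{\rm env}(H)\le2t$. If $t=0$, then $H$ is constant and the claim is clear.

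If $t\ge1$, apply theorem 2 with $r=\lceil t\rceil$. All values of $G$ lie in $\mathcal B$, so $\phi_{\rm env}(\mathbf EG)\le r$. Letting $\eta\to0$ gives $\phi_{\rm env}(H)\le r\le2t$.

If $0<t<1$, set $H'=H(\infty)+(H-H(\infty))/t$. Then $\nu(H')=\delta/c$, and lemma 1 gives $\|H'-H\|_\infty\le6\delta/c\le\delta/2$. Theorem 2, applied to $H'$ with $r=2$, produces systems within $\delta/2$ of $H'$, which lie in $\mathcal B$. So $\phi_{\rm env}(H')\le2$. Since $H=(1-t)H(\infty)+tH'$, convexity gives $\phi_{\rm env}(H)\le2t$.

Finally, if $H\in\mathcal N_r$, every system satisfying (5) has gain at most $1+c$. This is the second inclusion in (4). □

## B Proof of theorem 2

Write $\nu=\nu(H)$. If $\nu=0$ we take $G=H$, so assume $\nu>0$.

**Part 1.** *Halving:* We show that for every integer $K\ge1$ there is a random decomposition $H=X+V+W$ in $\mathcal R$, with $\mathbf EV=0$, that always satisfies

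$$
\deg(X)\le2K,\qquad\|V\|_\infty\le3.5\cdot10^8\,\frac{\nu}{K},\qquad\nu(W)\le\frac\nu4.\tag{6}
$$

Say that a system has *level $\ell$* if it has the form

$$
H(\infty)+\frac{6\nu}{2^\ell K}\,(\text{sum of }2^\ell K\text{ atoms of order two}),
$$

with repetitions allowed. Apply lemma 1, and round the convex weights to multiples of $1/(2^LK)$ that sum to one. For large $L$ this gives a system $X_L$ of level $L$ with $\nu(H-X_L)\le\nu/20$.

Suppose $X_\ell$ of level $\ell\ge1$ has been constructed. List its atoms as $a_1,a_1',\ldots,a_N,a_N'$, where $2N=2^\ell K$. Apply lemma 2 to the $a_i$ and to the $a_i'$, with the same signs and with

$$
\theta_\ell=10^{-6}\,2^{-2\ell/3}.
$$

Subtract the two decompositions. The bounded part of the difference has gain at most $14/\theta_\ell$, and the other part has expected nuclear norm at most $16N\sqrt{\theta_\ell}$. Fix signs for which the latter bound holds. After scaling,

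$$
\frac{6\nu}{2N}\sum_{i=1}^N\epsilon_i(a_i-a_i')=V_\ell+W_\ell,
$$

where

$$
\|V_\ell\|_\infty\le84\cdot10^6\,2^{-\ell/3}\,\frac\nu K,\qquad\nu(W_\ell)\le0.048\cdot2^{-\ell/3}\,\nu.\tag{7}
$$

Draw a new independent uniform sign $\xi_\ell$, and set

$$
X_{\ell-1}=X_\ell+\xi_\ell(V_\ell+W_\ell).
$$

In each pair $a_i,a_i'$, this doubles the coefficient of one atom and removes the other. So $X_{\ell-1}$ has level $\ell-1$.

After $L$ steps, put

$$
X=X_0,\qquad V=-\sum_{\ell=1}^L\xi_\ell V_\ell,\qquad W=H-X_L-\sum_{\ell=1}^L\xi_\ell W_\ell.
$$

Then $H=X+V+W$ and $\deg(X)\le2K$. Since $V_\ell$ depends only on $\xi_{\ell+1},\ldots,\xi_L$, we have $\mathbf EV=0$. The other two bounds in (6) follow from (7), $\sum_{\ell\ge1}2^{-\ell/3}<4$, and $0.05+0.192<1/4$.

**Part 2.** *Induction on $r$:* For $r\le3$, take $G=H(\infty)+6\nu a$, where $a$ is a first order atom drawn with the convex weights of lemma 1. Then $\deg(G)=1$ and $\|G-H\|_\infty\le12\nu\le c\nu/r$. The mean can be made as close to $H$ as we wish.

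For $r\ge4$, use part 1 with $K=\lfloor r/4\rfloor\ge r/7$. For each outcome, apply the induction hypothesis to $W$ with order $r'=\lceil r/2\rceil$. This gives a random system $G'$ whose conditional mean is within $\eta$ of $W$, with

$$
\deg(G')\le r',\qquad\|G'-W\|_\infty\le\frac{c\,\nu/4}{r/2}=\frac{c\,\nu}{2r}.
$$

Set $G=X+G'$. Then $\deg(G)\le2K+r'\le r$, and $G-H=(G'-W)-V$. Because $\mathbf EV=0$, we have $\|\mathbf EG-H\|_\infty\le\eta$. Moreover,

$$
\|G-H\|_\infty\le\left(\frac c2+7\cdot3.5\cdot10^8\right)\frac\nu r\le\frac{c\,\nu}r.\qquad\square
$$

## C Proof of lemma 1

We give the proof to show that the constant does not depend on $m$ and $n$.

By the singular value decomposition of $\Gamma_H$,

$$
h(t+\tau)=\sum_i\sigma_ix_i(t)y_i(\tau)^*,
$$

where $x_i,y_i$ are unit vectors in $L^2$. Let $X_i$ and $Y_i$ be the Laplace transforms of $\sqrt t\,x_i(t)$ and $\sqrt t\,y_i(t)^*$. Since $\int_0^T\sqrt{t(T-t)}\,dt=\pi T^2/8$,

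$$
H''(s)=\int_0^\infty T^2h(T)e^{-sT}dT=\frac8\pi\sum_i\sigma_iX_i(s)Y_i(s).
$$

By Plancherel's theorem, the area integrals of $\|X_i\|^2$ and $\|Y_i\|^2$ over the right half plane both equal $\pi$. The Cauchy–Schwarz inequality then gives

$$
\int_0^\infty\!\!\int_{-\infty}^\infty\|H''(\alpha-j\beta)\|_*\,d\beta\,d\alpha\le8\nu(H).\tag{8}
$$

We claim that for $k=1,2$,

$$
H(s)-H(\infty)=\frac2\pi\int_0^\infty\!\!\int_{-\infty}^\infty H''(\alpha-j\beta)\left(\frac\alpha{s+\alpha+j\beta}\right)^kd\beta\,d\alpha.\tag{9}
$$

Indeed, Laplace inversion gives

$$
\int_{-\infty}^\infty H''(\alpha-j\beta)e^{-(\alpha+j\beta)t}d\beta=2\pi t^2h(t)e^{-2\alpha t}.
$$

So the impulse response of the right side of (9) is $4t^{k+1}h(t)\int_0^\infty\alpha^ke^{-2\alpha t}d\alpha=h(t)$.

Atoms are uniformly bounded, and continuous in $\lambda$, in the norm $\|\cdot\|_\infty+\nu(\cdot)$. (A difference of two atoms has degree at most four, so its gain controls its nuclear norm.) By (8), the integral (9) is a limit of finite sums in this norm. Taking the singular value decomposition of each coefficient, we obtain nonnegative combinations of atoms with total weight at most $(16/\pi)\nu(H)\le6\nu(H)$. Any unused weight can be divided equally between an atom and its negative. □

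## D Proof of lemma 2

Call a proper rational matrix *antistable* if its poles lie in $\Re s>0$, and write $\tilde J(s)=J(-s)$. If $Z\in\mathcal R$ and $J$ is antistable, then $\|\Gamma_Z\|\le\|Z-J\|_\infty$; this is the easy half of Nehari's theorem. We need the following form of the converse, which comes from Glover's all-pass dilation [Glo84].

**Lemma 3** *If $Z\in\mathcal R$ is strictly proper and $\|\Gamma_Z\|<\gamma$, there is an antistable $J$ with $\|Z-J\|_\infty\le\gamma$ and $\nu(\tilde J)\le\nu(Z)$.*

**Proof:** We may assume that $Z\ne0$. We may also assume that $Z$ is square, by adding zero rows or columns and deleting them at the end. Let $(A,B,C)$ be a balanced realization with Gramian $\Sigma$, and put $\Delta=\Sigma^2-\gamma^2I<0$. Following Glover, set

$$
\hat B=\Delta^{-1}(\Sigma B+\gamma C^*),\qquad\hat C=C\Sigma+\gamma B^*,\qquad\hat A=-A^*-\hat BB^*,
$$

and $J(s)=-\gamma I+\hat C(sI-\hat A)^{-1}\hat B$. The Lyapunov equations for $\Sigma$ give

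$$
\hat A\Sigma\Delta^{-1}+\Sigma\Delta^{-1}\hat A^*+\hat B\hat B^*=0,\qquad\hat A^*\Sigma\Delta+\Sigma\Delta\hat A+\hat C^*\hat C=0.
$$

By the first equation, the eigenvalues of $\hat A$ have nonnegative real part. A left eigenvector for an imaginary eigenvalue would annihilate $\hat B$, and would then give an imaginary eigenvalue of $A$. So $J$ is antistable. The Gramians of $\tilde J$ are $-\Sigma\Delta^{-1}$ and $-\Sigma\Delta$. Their product is $\Sigma^2$, so $\nu(\tilde J)=\nu(Z)$.

The error $Z-J$ has feedthrough $\gamma I$ and realization $A_e=\mathbf{diag}(A,\hat A)$, $B_e=[B^*\ \hat B^*]^*$, $C_e=[C\ \ {-\hat C}]$. Substitution shows that

$$
A_e\Pi+\Pi A_e^*+B_eB_e^*=0,\qquad C_e\Pi+\gamma B_e^*=0,\qquad\text{where }\ \Pi=\begin{bmatrix}\Sigma&I\\I&\Sigma\Delta^{-1}\end{bmatrix}.
$$

These equations imply $(Z-J)(Z-J)^*=\gamma^2I$ on the imaginary axis. □

We now prove lemma 2.

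**Part 1.** *Damping factors:* Write $a_i=\kappa_iu_iv_i^*$, with $\kappa_i=\alpha_i^2/(s+\lambda_i)^2$. Number the atoms so that $\alpha_1\ge\cdots\ge\alpha_N$. The strips $S_i=\{s\mid|\Re s|\le\alpha_i/2\}$ then decrease with $i$. Define

$$
q_i(s)=\frac{\alpha_i^2}{(s+\lambda_i)(\bar\lambda_i-s)},\qquad P_i=I-\theta q_iu_iu_i^*,\qquad Q_i=I-\theta q_iv_iv_i^*.
$$

For $s\in S_i$, put $\zeta=(s+j\beta_i)/\alpha_i=x+jy$, so that $|x|\le1/2$. Then $\kappa_i=(1+\zeta)^{-2}$ and $q_i=(1-\zeta^2)^{-1}$. We have $|1-\zeta|\le3|1+\zeta|$ and

$$
\Re(1-\zeta^2)\ge\tfrac34+y^2\ge\sqrt3\,|y|\ge\sqrt3\,|\Im(1-\zeta^2)|.
$$

It follows that

$$
|q_i|\le\frac1{3/4+y^2}\le\frac43,\qquad\Re q_i\ge\frac{\sqrt3}2|q_i|,\qquad|\kappa_i|\le3|q_i|\le4.\tag{10}
$$

Let $d_i=1-|1-\theta q_i|^2$. Since $\theta\le1/2$, (10) gives $d_i\ge\theta|q_i|(\sqrt3-2/3)\ge\theta|q_i|>0$. Hence, on $S_i$,

$$
\frac{|\kappa_i|}{d_i}\le\frac3\theta,\qquad\frac{|\kappa_i|^2}{d_i}\le\frac{12}\theta.\tag{11}
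$$

At each point of $S_i$ the matrices $P_i,Q_i$ are contractions, because

$$
P_iP_i^*=I-d_iu_iu_i^*,\qquad Q_i^*Q_i=I-d_iv_iv_i^*.\tag{12}
$$

**Part 2.** *The damped sum:* Let $F_0=0$ and

$$
F_i=P_iF_{i-1}Q_i+\epsilon_ia_i.
$$

Each $F_i$ is proper and rational, with no poles in $S_i$. It need not be stable. We claim that at every point of $S_i$,

$$
\|F_i\|\le\frac3\theta,\qquad\mathbf E\,F_iF_i^*\le\frac{12}\theta I,\qquad\mathbf E\,F_i^*F_i\le\frac{12}\theta I.\tag{13}
$$

We use induction, noting that the bounds for $F_{i-1}$ hold on the smaller strip $S_i$. Write

$$
F_i=\begin{bmatrix}P_i&\sqrt{d_i}\,u_i\end{bmatrix}\begin{bmatrix}F_{i-1}&0\\0&\epsilon_i\kappa_i/d_i\end{bmatrix}\begin{bmatrix}Q_i\\ \sqrt{d_i}\,v_i^*\end{bmatrix}.
$$

The outer factors have norm one by (12). The middle factor has norm at most $3/\theta$ by (11). This proves the first bound.

Since $\epsilon_i$ has mean zero and is independent of $F_{i-1}$, the cross terms in $\mathbf E\,F_iF_i^*$ vanish. So

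$$
\mathbf E\,F_iF_i^*\le P_i(\mathbf E\,F_{i-1}F_{i-1}^*)P_i^*+|\kappa_i|^2u_iu_i^*\le\frac{12}\theta(I-d_iu_iu_i^*)+|\kappa_i|^2u_iu_i^*\le\frac{12}\theta I.
$$

The third bound follows in the same way, using $Q_i$ and $v_i$.

**Part 3.** *The discarded terms:* Let

$$
D_i=F_{i-1}-P_iF_{i-1}Q_i=\theta q_i\left(u_iu_i^*F_{i-1}+P_iF_{i-1}v_iv_i^*\right).
$$

Then $F_i=F_{i-1}-D_i+\epsilon_ia_i$, and therefore

$$
\sum_i\epsilon_ia_i=F_N+\sum_iD_i.\tag{14}
$$

The two terms of $D_i(s)$ each have rank at most one. For $s\in S_i$, (13) gives

$$
\mathbf E\|D_i(s)\|_*\le\theta|q_i(s)|\left(\mathbf E\|F_{i-1}(s)^*u_i\|+\mathbf E\|F_{i-1}(s)v_i\|\right)\le4\sqrt{3\theta}\,|q_i(s)|.\tag{15}
$$

Split $D_i=D_i^++D_i^-$ into strictly proper stable and antistable parts. The function $D_i$ has no poles in $S_i$ and is $O(|s|^{-2})$ at infinity. By the residue theorem, the impulse response of $D_i^+$ is

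$$
\frac1{2\pi}\int_{-\infty}^\infty D_i(-\alpha_i/2+j\omega)\,e^{(-\alpha_i/2+j\omega)t}\,d\omega.
$$

For a constant matrix $Y$, the operator with kernel $Ye^{(-\alpha_i/2+j\omega)(t+\tau)}$ has nuclear norm $\|Y\|_*/\alpha_i$. Using (15) and (10), we get

$$
\mathbf E\,\nu(D_i^+)\le\frac1{2\pi\alpha_i}\int_{-\infty}^\infty\mathbf E\|D_i(-\alpha_i/2+j\omega)\|_*\,d\omega\le\frac{4\sqrt{3\theta}}{2\pi}\int_{-\infty}^\infty\frac{dy}{3/4+y^2}=4\sqrt\theta.
$$

The same argument on the line $\Re s=\alpha_i/2$ gives the same bound for the stable system $D_i^-(-s)$. Put $D^+=\sum_iD_i^+$ and $Z(s)=\sum_iD_i^-(-s)$. Then

$$
\mathbf E\left(\nu(D^+)+\nu(Z)\right)\le8N\sqrt\theta.\tag{16}
$$

**Part 4.** *Restoring stability:* By (14), $F_N+\tilde Z=\sum_i\epsilon_ia_i-D^+$ is stable. So $Z$ differs from $-\tilde F_N$ by an antistable function, and

$$
\|\Gamma_Z\|\le\|F_N\|_\infty\le3/\theta.
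$$

Take $J$ from lemma 3 with $\gamma=4/\theta$, and define

$$
W=D^++\tilde J,\qquad V=\sum_i\epsilon_ia_i-W=F_N+(\tilde Z-\tilde J).
$$

Both belong to $\mathcal R$. We have $\|V\|_\infty\le3/\theta+4/\theta=7/\theta$ for every choice of signs, and $\mathbf E\,\nu(W)\le8N\sqrt\theta$ by (16). □
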